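# Strengthened cutset inequalities for multicommodity capacitated network design: a degree threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** A cutset inequality can be strengthened to a metric inequality by counting how many times each commodity must cross the cutset. Costa, Cordeau and Gendron observed that this operation has an effect only on sparse networks. We ask how sparse a network must be for the strengthened inequalities to give a good lower bound on the minimum total capacity, with continuous capacities and splittable flows. We show that the bound is within a constant factor of the optimum if every node has at most five neighbors, and that no constant is possible with six. In directed networks of degree at most six, the worst-case ratio with $p$ commodities is exactly $p$, as it is without strengthening, and the ratio can grow polynomially with the number of nodes. The threshold between five and six persists when every arc has a reverse arc.

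**Keywords** Multicommodity capacitated network design · Cutset inequalities · Metric inequalities · Flow-cut gap · Hex theorem

## 1 Introduction

Cutset inequalities are a standard source of lower bounds in capacitated network design. Costa, Cordeau and Gendron [7] showed that they need not be metric inequalities, and that a shortest path computation makes them so. In their experiments, this computation changed some inequalities on sparse instances and none on dense ones. In both of their examples, however, the strengthened inequality follows from other cutset inequalities. This leaves open how much the strengthened family achieves as a whole, and how much sparsity it needs.

Let $G=(N,A,K)$ be a directed network with $n$ nodes and no loops or parallel arcs. Commodity $k\in K$ has a demand $d_k>0$, an origin $O(k)$ and a destination $D(k)\neq O(k)$ reachable from $O(k)$. A capacity vector $\omega\ge 0$ is *feasible* if it supports a fractional multicommodity flow meeting all demands. We write $\omega(F)=\sum_{a\in F}\omega_a$ for $F\subseteq A$. Two nodes are *neighbors* if an arc joins them in either direction, and the *degree* of $G$ is the largest number of neighbors of a node.

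We use three classes of valid inequalities:

- *Metric inequalities.* Given arc lengths $\alpha\ge0$, let $\pi^k(\alpha)$ be the distance from $O(k)$ to $D(k)$. Feasibility is characterized [11, 14] by
$$\alpha\cdot\omega\ \ge\ \sum_{k\in K}d_k\pi^k(\alpha),\qquad\forall\alpha\ge0.\tag{1}$$
- *Cutset inequalities.* Let $(S,\overline S)$ be the set of arcs from $S$ to $\overline S=N\setminus S$. Then
$$\omega(S,\overline S)\ \ge\sum_{k:\,O(k)\in S,\ D(k)\in\overline S}d_k,\qquad\forall S\subseteq N.\tag{2}$$
- *Strengthened cutset inequalities* [7]. Let $\sigma_k(S)$ be the least number of arcs of $(S,\overline S)$ on a path from $O(k)$ to $D(k)$. Then
$$\omega(S,\overline S)\ \ge\ \sum_{k\in K}d_k\sigma_k(S),\qquad\forall S\subseteq N.\tag{3}$$

Let $z$, $z_{\rm cut}$ and $z_{\rm str}$ be the minimum of the total capacity $\omega(A)$ over $\omega\ge0$ subject to (1), (2) and (3), respectively. Then $0<z_{\rm cut}\le z_{\rm str}\le z=\sum_k d_kh_k$, where $h_k$ is the least number of arcs on a path from $O(k)$ to $D(k)$. We study the ratio
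$$\rho(G)=z/z_{\rm str}.$$
This amounts to giving all arcs the same unit cost. Example 2 shows that some restriction on costs is necessary for a constant bound.

The closest work we know is by Debgupta, Skutella and Warode [8]. They study a condition from [13] that replaces $\sigma_k(S)$ by $\min\{1,\sigma_k(S)\}$, and the condition that (1) holds for all binary $\alpha$. The family (3) lies between the two. Their main concern is when such conditions guarantee feasibility, and they also report that bounded integer lengths do not improve the worst-case feasibility gap. Such examples do not bound $\rho$ from below, because the single binary vector $\alpha=\mathbf 1$ already forces $\omega(A)\ge z$.

We also use the directed flow-cut gap $\gamma(n)$. A *multicut* is an arc set that meets every path of every commodity. The number $\gamma(n)$ is the least one with the following property: in every network with at most $n$ nodes, for all $c,\lambda\ge0$ with $\pi^k(\lambda)\ge1$ for every $k$, some multicut $F$ has $c(F)\le\gamma(n)\,c\cdot\lambda$. Chuzhoy and Khanna [6] proved that $\gamma(n)\ge n^{1/7-o(1)}$ for infinitely many $n$. Bodwin and Samborska [3] proved that $\gamma(n)\le n^{1/3+o(1)}$.

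Our results are the following:

1. In networks of degree at most five, $\rho$ is bounded by an absolute constant. In all networks, $\rho\le n^{1/3+o(1)}$. By contrast, $z/z_{\rm cut}$ can equal $n-1$ at degree two.
2. For each $p\ge2$, the supremum of $\rho$ over networks of degree at most six with $p$ commodities is exactly $p$. This is also the supremum of $z/z_{\rm cut}$ over all networks with $p$ commodities.
3. There are arbitrarily large networks of degree at most six with $\rho\ge n^{1/70-o(1)}$.
4. Among networks in which every arc has a reverse arc, $\rho$ can be $\Omega(\log\log n)$ at degree six, and its worst-case order at degree seven is $\Theta(\log n)$.

The upper bounds follow quickly from [3] and from a coloring theorem of Haxell, Szabó and Tardos [10]. The lower bounds are the main contribution. The coloring theorem is known to fail at degree six, for instance on the board of the game of Hex [2, 12], but this alone says nothing about $\rho$. We use Hex boards to limit the values $\sigma_k(S)$ in another network without shortening its routes.

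Section 2 gives the upper bounds. Section 3 treats degree six, Sect. 4 treats networks with reverse arcs, and Sect. 5 concludes.

## 2 Cutset and strengthened cutset inequalities

We regard a set $S$ as a coloring of the nodes with two colors. A *monochromatic component* is a connected component of the subgraph induced by $S$ or by $\overline S$, ignoring directions.

**Proposition 1** *If $G$ has degree at most $3$, $4$ or $5$, then $\rho(G)$ is at most $3$, $11$ or $39999$, respectively.*

*Proof* There is a set $S$ whose monochromatic components have at most $\mu$ nodes, where $\mu=2$, $6$ or $20000$, respectively. A maximum cut gives the first value, and the other two are proved in [10].

Fix $k$. The number of times a path from $O(k)$ to $D(k)$ leaves $S$, minus the number of times it enters $S$, does not depend on the path. Hence one simple path minimizes both numbers, and it changes color $\sigma_k(S)+\sigma_k(\overline S)$ times. Each of its monochromatic segments has at most $\mu$ nodes, so
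$$h_k\le\mu\bigl(\sigma_k(S)+\sigma_k(\overline S)\bigr)+\mu-1.$$
Let $\omega$ satisfy (3). The inequalities for $S$ and $\overline S$ give $\sum_kd_k(\sigma_k(S)+\sigma_k(\overline S))\le\omega(A)$. Those for the singletons give $\sum_kd_k\le\omega(A)$. Therefore $z\le(2\mu-1)\omega(A)$. □

**Proposition 2** *Every network satisfies $\rho(G)\le z/z_{\rm cut}\le|K|$ and $\rho(G)\le4\gamma(2n)\lceil\log_2n\rceil$.*

*Proof* If $\omega$ satisfies (2), each commodity can be routed alone, by the max-flow min-cut theorem. Thus $\omega(A)\ge d_kh_k$ for every $k$, which proves the first claim.

Now let $\omega$ satisfy (3), and let $c_v$ be the total capacity of the arcs incident to $v$. Given $X\subseteq N$, consider the commodities all of whose paths contain a node of $X$. Those with $D(k)\notin X$ have $\sigma_k(X)\ge1$, so their total demand is at most $\omega(X,\overline X)$. Those with $D(k)=v\in X$ have total demand at most the capacity entering $v$. The total demand of all these commodities is therefore at most $\sum_{v\in X}c_v$.

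Let $K_j=\{k:2^j\le h_k<2^{j+1}\}$. Split each node $v$ into an arc of capacity $c_v$ and length $2^{-j}$. Give the original arcs length zero and a capacity too large for them to be cut. The definition of $\gamma(2n)$ yields a node set $X$ meeting all paths of the commodities in $K_j$, with
$$\sum_{v\in X}c_v\le\gamma(2n)\,2^{-j}\cdot2\omega(A).$$
Hence $\sum_{k\in K_j}d_kh_k\le4\gamma(2n)\omega(A)$. At most $\lceil\log_2n\rceil$ of the sets $K_j$ are nonempty. □

*Example 1* Take a directed cycle with arcs $(i,i+1)$, $i\in\mathbb Z_n$, where $n\ge3$, and a unit demand from $i+1$ to $i$ for every $i$. This is a familiar obstruction to the cut condition (compare the triangle in [15]). The vector $\omega=\mathbf 1$ satisfies (2), and $z_{\rm cut}=n$. Inequality (3) for $S=\{i\}$ reads $\omega_{i,i+1}\ge n-1$, so $z_{\rm str}=z=n(n-1)$.

*Example 2* Add the reverse arcs to Example 1. Let a unit of capacity cost $r\in[1,n-1]$ on them and $1$ on the original arcs. Every commodity now has a direct arc, so (3) coincides with (2), as noted for complete graphs in [7]. The relaxation has a solution of cost $n$, while the optimum is $rn$. If unit costs lie in $[1,r]$, the bounds of Proposition 1 clearly hold with an additional factor $r$. This example shows that the linear dependence on $r$ is necessary.

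## 3 Networks of degree six

The direct arcs of Example 2 cannot be used when costs are equal, since they would reduce $z$. We first construct a substitute for them, and then apply it to two families of networks.

### 3.1 Limiting the number of crossings

The *Hex board* of size $L$ has node set $\{0,\dots,L\}^2$. Two nodes are joined in both directions if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. The Hex theorem [9] states that, for every node set $S$, either a path within $S$ joins the left and right sides, or a path within $\overline S$ joins the bottom and top sides.

**Lemma 1** *Let $G_0=(N_0,A_0,K)$ have $m$ arcs and $p$ commodities of unit demand. Let $L$ be a positive integer, and let $\ell$ be a vector of positive integer lengths with $\pi^k(\ell)\ge L$ for all $k$. Put $q=2\lceil\log_2(p(L+1))\rceil$. Suppose that $c\ge0$ has the following property:*

(P) *$c\cdot\alpha\ge\sum_k\delta_k$ for every integer vector $\alpha\ge0$ and all integers $0\le\delta_k\le\pi^k(\alpha)$ of which at most one exceeds $q$.*

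*Then there is a network $G$ of degree at most six, with $p$ commodities of unit demand and $O(\ell(A_0)+p^2L^2)$ nodes, such that*
$$z\ge pL,\qquad z_{\rm str}\le c\cdot\ell+p(2m+4p).\tag{4}$$

*Proof* We build $G$ together with a capacity vector $\omega$.

Give each commodity $k$ a new origin $O(k)$, with an arc to its old origin, and a new destination $D(k)$, with an arc from its old destination. Replace each old node by a directed path having one node per incident arc, with all entering arcs attached before all leaving arcs. Subdivide each $a\in A_0$ into $\ell_a$ arcs of capacity $c_a$. The other arcs, called *connectors*, number at most $2m+4p$ and receive capacity $p$. The result is the *main part* of $G$, and it has degree at most three.

For each pair of commodities $k<l$, add a separate Hex board of size $L$. Its left and right sides are an *entry* and an *exit* for $k$. Its bottom and top sides are an entry and an exit for $l$. Join $O(k)$ to the $(p-1)(L+1)$ nodes of its entries by a binary tree of depth at most $q/2$, directed away from $O(k)$, with these nodes as leaves and with new interior nodes. Join the exits of $k$ to $D(k)$ by a similar tree directed toward $D(k)$. All board and tree arcs receive capacity zero.

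An interior node of a board has six neighbors, a boundary node has at most five, and every other node has at most three. The bound on the number of nodes is immediate.

Origins have no entering arcs and destinations have no leaving arcs. Since the trees are directed, a path from $O(k)$ to $D(k)$ either stays in the main part or crosses one board between opposite sides. In both cases it has at least $L$ arcs. Hence $z\ge pL$.

It remains to check that $\omega$ satisfies (3). Fix $S$. For each pair $k<l$, the Hex theorem gives one of the two commodities a monochromatic path across their board. For that commodity, only the tree arcs on this route can belong to $(S,\overline S)$. Thus $\min\{\sigma_k(S),\sigma_l(S)\}\le q$, so at most one of the numbers $\sigma_k(S)$ exceeds $q$.

Let $\alpha_a$ be the number of arcs of $(S,\overline S)$ in the subdivision of $a\in A_0$, and let $\beta$ be the number of connectors in $(S,\overline S)$. A simple shortest path of $G_0$ gives a path in the main part that uses each connector at most once. Hence $\sigma_k(S)\le\pi^k(\alpha)+\beta$. Applying (P) with $\delta_k=\max\{\sigma_k(S)-\beta,0\}$, we get
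$$\omega(S,\overline S)=c\cdot\alpha+p\beta\ge\sum_k(\delta_k+\beta)\ge\sum_k\sigma_k(S).\qquad\square$$

### 3.2 Dependence on the number of nodes

The next result is a converse to the second bound of Proposition 2.

**Proposition 3** *For every $\nu\ge2$, there is a network of degree at most six with $O(\nu^{10})$ nodes and $\rho=\Omega(\gamma(\nu)/\log^2\nu)$. In particular, there are arbitrarily large networks of degree at most six with $\rho\ge n^{1/70-o(1)}$.*

*Proof* Put $g=\gamma(\nu)/2$. Choose a network $G_0$ with at most $\nu$ nodes and vectors $c^0,\lambda\ge0$ such that $\pi^k(\lambda)\ge1$ for all $k$ and every multicut has capacity greater than $g\,c^0\cdot\lambda$. We may assume that $\lambda\le\mathbf 1$ and that the origin-destination pairs are distinct, so that $m,|K|\le\nu^2$. The support of $\lambda$ is a multicut, so $c^0\cdot\lambda>0$, and we scale $c^0$ to get $c^0\cdot\lambda=1$. The arcs with $\lambda_a\ge1/\nu$ form a multicut, so $g\le\nu$.

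We use the standard greedy passage from multicuts to sparsest cuts (see, e.g., [1]). For $K'\subseteq K$, let $K'(F)$ be the set of commodities in $K'$ all of whose paths meet $F$. Put $\kappa=1+2\ln\nu$. We claim that some nonempty $K'$ satisfies
$$c^0(F)\ge\frac g\kappa\cdot\frac{|K'(F)|}{|K'|},\qquad\forall F\subseteq A_0.$$
Otherwise, start from $K'=K$, and repeatedly choose a violating set $F$ and discard $K'(F)$. The fractions $|K'(F)|/|K'|$ sum to at most $1+\frac12+\dots+\frac1{|K|}\le\kappa$. The chosen sets then form a multicut of capacity less than $g$, a contradiction.

Keep only the commodities of $K'$, with unit demands. Let $p=|K'|$ and $c^1_a=\min\{p,\ p\kappa c^0_a/g\}$. Then $c^1(F)\ge|K'(F)|$ for all $F$.

Let $\alpha\ge0$ be an integer vector. Taking $F$ to be its support gives $c^1\cdot\alpha\ge|\{k:\pi^k(\alpha)>0\}|$. By the max-flow min-cut theorem, $c^1$ supports one unit of any single commodity, so also $c^1\cdot\alpha\ge\max_k\pi^k(\alpha)$. Together, these inequalities show that $c=(q+1)c^1$ has property (P).

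Apply Lemma 1 with $L=\nu^3$ and $\ell_a=\lfloor L\lambda_a\rfloor+1$. Then $q=O(\log\nu)$ and $m,p\le L/g$, so
$$z_{\rm str}\le(q+1)\left(\frac{p\kappa L}g+pm\right)+p(2m+4p)=O\!\left(\frac{pL\log^2\nu}g\right).$$
We have $z\ge pL$, and the number of nodes is $O(mL+p^2L^2)=O(\nu^{10})$. The last statement follows from [6]. □

### 3.3 Dependence on the number of commodities

The preceding proof loses a factor $q+1$. To obtain the exact worst case for $p$ commodities, we must verify (P) with almost no loss, even though $q$ grows with the network. The following lemma makes this possible. It says that a monotone function with few values is seldom increasing on both sides of a point, on average over scales.

**Lemma 2** *Let $V\ge1$, let $f:\mathbb Z\to\{0,\dots,V\}$ be nondecreasing, and put $E_r(t)=\min\{f(t)-f(t-r),\,f(t+r)-f(t)\}$. Then*
$$\sum_{r\in\{1,2,4,\dots\}}\frac1r\sum_{t\in\mathbb Z}E_r(t)\le4V(1+\ln V).$$

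*Proof* List the unit jumps of $f$ as $t_1\le\dots\le t_v$, with $v\le V$, so that $f(t)=\min f+|\{a:t_a\le t\}|$. Suppose that $E_r(t)\ge j\ge1$. Then $t_a\le t<t_{a+1}$ for some $a$ with $j\le a\le v-j$, and $t_{a+j}-t_{a-j+1}<2r$. For $u>0$, the sum of $1/r$ over the powers of two with $2r>u$ is at most $4/u$. The left-hand side in the lemma is therefore at most
$$4\sum_{j=1}^V\ \sum_{a=j}^{v-j}\frac{t_{a+1}-t_a}{t_{a+j}-t_{a-j+1}},$$
where terms with zero numerator are omitted.

For fixed $j$, divide the range of $a$ into at most $V/j$ blocks of at most $j$ consecutive indices. In a block $\{a',\dots,a''\}$, the numerators sum to $t_{a''+1}-t_{a'}$, and every denominator is at least this large. The inner sum is thus at most $V/j$, and the result follows. □

The network in the next proof is a variant of the grid used by Saks, Samorodnitsky and Zosin [16] for directed multicuts.

**Proposition 4** *For every $p\ge2$, the supremum of $\rho(G)$ over networks of degree at most six with $p$ commodities equals $p$.*

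*Proof* The upper bound is in Proposition 2. For the lower bound, fix $p$ and $\varepsilon>0$. Let $R=2^J$ and $W=R^2$, where the integer $J$ tends to infinity.

The network $G_0$ has node set $B=\{-R,\dots,W+R\}^p$. It has *forward* arcs $(x,x+\mathbf 1)$ and *backward* arcs $(x,x-e_k)$ whenever both ends lie in $B$, where $e_1,\dots,e_p$ are the unit vectors. The origin of commodity $k$ has $k$th coordinate $0$ and all other coordinates $W+R$. Its destination has $k$th coordinate $W$ and all other coordinates $-R$. There is a path between them through $\mathbf 0$ and $W\mathbf 1$, and every path between them uses at least $W$ forward arcs.

Let $m$ be the number of arcs, and put $P=(W+R)^{p-1}$ and $L=mW$. Give forward arcs length $\ell_a=m$ and capacity $c_a=(1+\varepsilon)/P$. Give backward arcs length $1$ and capacity $p$. Then $\pi^k(\ell)\ge L$, $q=O(J)$ and
$$c\cdot\ell+p(2m+4p)=(1+\varepsilon+o(1))L.$$
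By (4), it suffices to prove (P) for large $J$.

Let $\alpha$ and $\delta$ be as in (P), and let $\beta$ be the sum of $\alpha$ over the backward arcs. Set $\alpha$ to zero on these arcs and replace $\delta_k$ by $\max\{\delta_k-\beta,0\}$. This preserves the hypotheses of (P), decreases $c\cdot\alpha$ by $p\beta$, and decreases $\sum_k\delta_k$ by at most $p\beta$. We may therefore assume that $\alpha$ vanishes on backward arcs. Put $T=\sum_a\alpha_a$ and $V=\sum_k\delta_k$. We must show that $(1+\varepsilon)T\ge PV$, and we may assume that $V\ge1$.

Let $f_k(x)$ be the minimum of $\delta_k$ and the $\alpha$-distance from the origin of $k$ to $x$. Since backward arcs have $\alpha$-length zero, $f_k$ is nondecreasing in each coordinate. It equals $0$ when $x_k\le0$ and $\delta_k$ when $x_k\ge W$.

Fix an integer $r$ with $1\le r\le R$. For $x\in X=\{-R,\dots,W-1\}^p$, define
$$x^0=x,\qquad x^k=x+r(e_1+\dots+e_k),\qquad g_k(x)=f_k(x^k)-f_k(x^{k-1})\ge0.$$
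Telescoping along each of the $P$ lines of $X$ in direction $e_k$ gives
$$\sum_{x\in X}g_k(x)=rP\delta_k.\tag{5}$$
By monotonicity, $g_k(x)\le f_k(x+r\mathbf 1)-f_k(x)$. This is at most the $\alpha$-length of the forward path from $x$ to $x+r\mathbf 1$. Each arc lies on at most $r$ such paths, so
$$\sum_{x\in X}\max_kg_k(x)\le rT.\tag{6}$$

*Case 1: $V>J^2$.* At most one $\delta_k$ exceeds $q=O(J)$. Hence (5) and (6) give
$$T\ge P\max_k\delta_k\ge P(V-pq)\ge(1-O(1/J))PV.$$

*Case 2: $V\le J^2$.* Any nonnegative numbers $g_1,\dots,g_p$ satisfy
$$\sum_kg_k\le\max_kg_k+\sum_{j=1}^{p-1}\min\Bigl\{\sum_{k\le j}g_k,\ \sum_{k>j}g_k\Bigr\}.\tag{7}$$
Indeed, if $g_{k^*}$ is the largest, the term of index $j$ is at least $g_j$ when $j<k^*$, and at least $g_{j+1}$ when $j\ge k^*$.

Let $\Phi=\sum_kf_k$, extended to $\mathbb Z^p$ by taking its value at the nearest point of $B$. This function is nondecreasing, with values in $\{0,\dots,V\}$. Put
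$$E_r(y)=\min\{\Phi(y)-\Phi(y-r\mathbf 1),\ \Phi(y+r\mathbf 1)-\Phi(y)\}.$$
Monotonicity gives $\sum_{k\le j}g_k(x)\le\Phi(x^j)-\Phi(x^0)$ and $\sum_{k>j}g_k(x)\le\Phi(x^p)-\Phi(x^j)$. Since $x^0\ge x^j-r\mathbf 1$ and $x^p\le x^j+r\mathbf 1$, the term of index $j$ in (7) is at most $E_r(x^j)$. Summing (7) over $X$ and using (5) and (6), we obtain
$$PV\le T+\frac{p-1}r\sum_{y\in B}E_r(y).\tag{8}$$

For large $J$, the box $B$ meets at most $p(W+2R+1)^{p-1}\le2pP$ lines in direction $\mathbf 1$. Average (8) over $r=1,2,4,\dots,2^J$ and apply Lemma 2 to $\Phi$ on each of these lines. This gives
$$T\ge PV\left(1-\frac{8p^2(1+2\ln J)}{J+1}\right).$$

In both cases $T\ge(1-o(1))PV$, uniformly in $\alpha$ and $\delta$. This proves (P) for large $J$. □

## 4 Two-way networks

A network is *two-way* if the reverse of every arc is also an arc. The constructions of Sect. 3 rely on one-way arcs, and we now show that the threshold does not.

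Two-way networks always satisfy $z/z_{\rm cut}=O(\log n)$. Indeed, on each connected component, Bourgain's theorem [4] gives a nonnegative combination of cut metrics that is at most the graph distance and at least a fraction $\Omega(1/\log n)$ of it. Adding the inequalities (2) for both sides of each cut, with the same multipliers, gives the bound.

For the lower bounds we use line graphs, following [2, 12]. Property (a) below is a quantitative form of the local sparsity property used in [12].

**Lemma 3** *Let either $b=4$ and $\varepsilon=(\log_2 n)^{-1/2}$, or $b=5$ and $\varepsilon=1/10$. For every sufficiently large multiple $n$ of $20$, there is a simple bipartite graph $H$ with $n$ edges and $m=n/4+n/b$ vertices, of degree $4$ on one side and $b$ on the other, such that:*

(a) *every set of $t\le s$ vertices spans at most $(1+\varepsilon)t$ edges, where $s=2^{-18/\varepsilon}n/5$;*

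(b) *there are at most $\varepsilon m$ cycles of length at most $1/\varepsilon$;*

(c) *in the line graph of $H$, every set $U$ of at most $n/2$ nodes has at least $\eta|U|$ neighbors outside $U$, where $\eta>0$ is an absolute constant.*

*Proof* Match the $n$ half-edges on one side to those on the other uniformly at random. Let $u=\lfloor(1+\varepsilon)t\rfloor+1$, so that $u-t\ge(1+\varepsilon t)/2$. For $t\le s$, the probability that some $t$ vertices span at least $u$ edges is at most
$$\binom mt2^{5t}\Bigl(\frac{5t}n\Bigr)^u\le(80\mathrm e)^t\Bigl(\frac{5t}n\Bigr)^{u-t}\le2^{-t}\Bigl(\frac{5t}n\Bigr)^{1/2}.$$
The sum over $t$ is $o(1)$. The expected number of cycles of length $j\le1/\varepsilon$ is at most $(4n)^j(2/n)^j=8^j$, so (b) also holds with probability $1-o(1)$.

As usual in this model, the graph is simple with probability bounded away from zero. By [5], the second adjacency eigenvalue of a uniformly random simple graph with these degrees is at most $\sqrt3+\sqrt{b-1}+o(1)$ with probability $1-o(1)$. This is bounded away from the first eigenvalue $2\sqrt b$. Thus $H$ is an expander of bounded degree, and so is its line graph. □

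**Proposition 5** *There are arbitrarily large two-way networks of degree six with $\rho=\Omega(\log\log n)$, and of degree seven with $\rho=\Omega(\log n)$.*

*Proof* Let $G$ be the two-way line graph of $H$, with a unit demand between every ordered pair of distinct nodes. Its degree is $b+2$, so $z=\Omega(n^2\log n)$. Put $\tau=\log n/\log\log n$ if $b=4$, and $\tau=1$ if $b=5$. We show that
$$\sum_k\sigma_k(S)\le O(n\tau)\,|(S,\overline S)|,\qquad\forall S\subseteq N.\tag{9}$$
A uniform capacity $O(n\tau)$ then satisfies (3), so $z_{\rm str}=O(n^2\tau)$, as required.

Suppose that any two nodes of a nonempty set $Z$ are joined by a path with at most $y$ color changes. By (c), the balls around $Z$ grow geometrically until they contain half of the nodes, and their complements then shrink geometrically. Routing every commodity through $Z$ gives
$$\sum_k\sigma_k(S)\le n^2y+O\!\left(n\,(n-|Z|)\log\frac{2n}{|Z|}\right).\tag{10}$$

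If some monochromatic component $Z$ has more than $n/2$ nodes, then $y=0$, and (c) gives $|(S,\overline S)|\ge\eta(n-|Z|)$. Hence (9) holds. Otherwise, applying (c) to every monochromatic component gives $|(S,\overline S)|\ge\eta n/2$. Since $\log(n/s)=O(\tau)$, it now suffices by (10) to find $Z$ with $|Z|\ge s/2$ and $y=O(\tau)$.

The set $S$ colors the edges of $H$. A *piece* is a connected component, possibly a single vertex, of the spanning subgraph formed by one color. Write $|C|$ for the number of vertices of a piece $C$. Every vertex belongs to one piece of each color, so $\sum_C|C|=2m$.

If a piece has more than $s$ vertices, its edges form a suitable set $Z$. Assume that none does. By (a), each piece $C$ has at most $(1+\varepsilon)|C|$ edges. For $b=5$ this gives $n\le0.99n$, a contradiction; this step is the argument of [12]. We may therefore assume that $b=4$ and $n=2m$.

The number of edges minus the number of vertices sums to zero over the pieces. It equals $-1$ for a tree and is always at most $\varepsilon|C|$, so at most $2\varepsilon m$ pieces are trees. By (b), at most $\varepsilon m$ other pieces have at most $1/\varepsilon$ vertices. At most $2\varepsilon m$ pieces are larger. The weights $w(C)=1+\varepsilon|C|$ therefore sum to at most $7\varepsilon m$.

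Form a bipartite multigraph on the pieces, with one edge for each vertex of $H$, joining the two pieces that contain it. Repeatedly delete a piece $C$ whose current degree is less than $w(C)/(8\varepsilon)$. At most $7m/8$ of the $m$ edges are lost, so a nonempty multigraph $Q$ remains. For large $n$, every piece in $Q$ has at least two vertices, and hence at least $|C|/2$ edges.

Let $\mathcal C_0$ consist of one piece of $Q$, and let $\mathcal C_{j+1}$ be the set of neighbors of $\mathcal C_j$ in $Q$. The pieces in $\mathcal C_j$ have the same color and are disjoint. Let $V_j$ be the union of their vertex sets. The degree bound in $Q$ gives
$$|V_j\cap V_{j+1}|\ge w(\mathcal C_j)/(8\varepsilon).$$
If $|V_j\cup V_{j+1}|\le s$, counting the edges of spanning trees of these pieces and using (a) gives
$$|V_j|-|\mathcal C_j|+|V_{j+1}|-|\mathcal C_{j+1}|\le(1+\varepsilon)|V_j\cup V_{j+1}|.$$
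This implies $|V_j\cap V_{j+1}|\le w(\mathcal C_j)+w(\mathcal C_{j+1})$, and hence
$$w(\mathcal C_{j+1})\ge\Bigl(\frac1{8\varepsilon}-1\Bigr)w(\mathcal C_j).$$

Since $1\le w(\mathcal C_j)\le n$, we have $|V_j\cup V_{j+1}|>s$ for some $j=O(\log n/\log(1/\varepsilon))=O(\tau)$. Let $Z$ be the set of edges of the pieces in $\mathcal C_j\cup\mathcal C_{j+1}$. Then $|Z|\ge s/2$. Pieces adjacent in $Q$ contain edges with a common vertex, so any two nodes of $Z$ are joined in $G$ by a path with at most $2j+2$ color changes. □

## 5 Conclusion

We have determined the largest degree for which strengthened cutset inequalities always give a constant-factor bound on the minimum total capacity. It is five, for both directed and two-way networks. For directed networks of degree six, the worst case in terms of the number of commodities is the same as without strengthening. In terms of the number of nodes, strengthening lowers the worst case from at least $n-1$ to at most $n^{1/3+o(1)}$, but a polynomial ratio remains possible at degree six.

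These are worst-case results, and we have made no computational experiments. The constant at degree five and the exponent $1/70$ are unlikely to be best possible. For two-way networks of degree six, the worst-case ratio lies between $\Omega(\log\log n)$ and $O(\log n)$, and its exact order is open.
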